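# The Limits of Disciplining Identification Beliefs in Linear Models with Many Mis-measured Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

When one regressor is mis-measured, DiTraglia and García-Jimeno show how to check that beliefs about measurement error, endogeneity and instrument invalidity are coherent, and how to convert them into sharp bounds. We determine how far this extends when many regressors carry classical, mutually uncorrelated errors. Take $k$ treatments and $k$ instruments, and hold the same beliefs about each: reliability in a fixed non-degenerate closed interval, non-negative selection, and non-negative invalidity. As $k$ and the data vary, the identified sets for a subvector of effects are exactly the finite unions of sets defined by linear equations and strict polynomial inequalities. Checking coherence is complete for the existential theory of the reals, and we classify every other combination of common sign beliefs. With one treatment, one valid instrument and many mis-measured exogenous controls, a closed-form outer bound is available. Unless P = NP, no valid polynomial-time method is guaranteed to shorten it by any fixed fraction, even when the sharp set is smaller by any fixed factor. In that setting the posterior probability of incoherence is also NP-hard to approximate. All hardness results concern the worst case.

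## 1 Introduction

A researcher who estimates a causal effect usually has opinions about several things the data cannot settle: how noisy her measurements are, which way selection runs, and how her instruments might fail. Opinions that are reasonable one at a time can be jointly impossible. Tversky and Kahneman (1974) doubted that any simple formal procedure could detect such conflicts in general. DiTraglia and García-Jimeno (2021), henceforth DGJ, supply one for a linear model with one mis-measured treatment, one instrument and perfectly measured controls. Their identified set is an explicit surface, and their sharp bounds under interval beliefs require nothing harder than solving a cubic.

A survey that mis-measures one variable, however, is likely to mis-measure others. We ask how much of this procedure survives in the model

$$
y=\beta'T^*+\mathbf x'\gamma+u,\qquad T=T^*+w, \tag{1}
$$

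where $T^*$ has $k$ components, the errors $w$ are classical and mutually uncorrelated, and $m$ possibly invalid instruments $z$ are available. The beliefs are of the kind that DGJ elicit. We fix them in advance, and only the observed covariance matrix and its dimension vary.

Our first result describes every identified set that can arise when $m=k$. Suppose that each reliability is believed to lie in $[a,b]$, with $0<a<b\le1$, and that each treatment and instrument is believed to be non-negatively correlated with $u$. A set is then the identified set for a subvector of $\beta$, for some $k$ and some data, if and only if it is a finite union of sets defined by linear equations and strict polynomial inequalities. For a single effect, every finite union of points and intervals occurs.

Our second result classifies the problem of checking coherence when $m=k$ and the same reliability interval and sign beliefs apply throughout. The problem is solvable in polynomial time if the reliabilities are known, if the instruments are assumed valid, or if the researcher is agnostic about endogeneity or about invalidity. In every other case it is as hard as deciding whether an arbitrary system of polynomial inequalities has a real solution. Intractability thus appears when the three kinds of belief must be weighed together, which is the exercise that DGJ recommend.

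Our third result keeps DGJ's single treatment and single instrument, takes the instrument to be valid, and lets the exogenous controls be mis-measured. A quadratic inequality gives an outer bound for the causal effect. We show that it is NP-hard to tell whether the sharp set fills almost all of this bound or almost none of it. The construction tolerates sampling error, so the hardness extends to the posterior probabilities that DGJ report, at a polynomial sample size.

This paper relates to the literature on bounds with several mis-measured regressors, including Klepper and Leamer (1984), Bekker, Kapteyn and Wansbeek (1987) and Klepper (1988). Our outer bound adapts the ellipsoid argument used in that literature and in Leamer (1982). What we add is the proof that it cannot be improved efficiently. For linear systems with interval coefficients, Oettli and Prager (1964) show that the solution set is a union of polyhedra, and Rohn and Kreinovich (1995) show that bounding it exactly is NP-hard. See Hladík and Černý (2017) for regression with interval data. One of our building blocks uses the Oettli–Prager non-convexity. The curved sets arise differently, from the multivariate form of DGJ's lower bound on reliability.

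Encoding arbitrary polynomial systems in a geometric problem is an idea of Mnëv (1988) and Shor (1991). The closest statistical results we know are those of Tunçel, Vavasis and Xu (2022), on low-rank-plus-diagonal decompositions, and Dörfler et al. (2024), on identifiability in linear structural equation systems. The former rely on a rank constraint, and the latter on many equations with a purpose-built causal graph. Our model has one outcome equation and no low-rank constraint, and we characterize its identified sets in both directions. The reduction behind our third result draws on the link between weighted projections and circuits of a matrix (Dadush et al., 2020). Tunçel (1999) showed that the associated condition number is hard to approximate.

Section 2 characterizes the identified sets, Section 3 treats coherence, and Section 4 considers a single treatment with mis-measured controls. Section 5 concludes. Proofs appear in the appendix.

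## 2 The Identified Set

### 2.1 Model and Assumptions

Let $\varepsilon,\xi,\xi^*,\zeta$ be the residuals from projecting $y,T,T^*,z$ on $\mathbf x$.

**Assumption 1.** We observe $(y,T,z,\mathbf x)$ generated from (1), with finite second moments, and:

1. $\mathbf x$ includes a constant and $\mathbb E[\mathbf xu]=0$;
2. $w$ has mean zero and a diagonal covariance matrix, and is uncorrelated with $(T^*,z,\mathbf x,u)$;
3. $\operatorname{Cov}(\zeta,\xi^*)$ has rank $m\le k$;
4. the covariance matrix of $(u,\xi^*,\zeta)$ is positive definite.

For $k=m=1$ this is the classical measurement error case of DGJ. Write the reduced form covariance matrix as

$$
\Sigma=\operatorname{Var}\begin{bmatrix}\varepsilon\\ \xi\\ \zeta\end{bmatrix}
=\begin{bmatrix}\sigma_\varepsilon^2&s'&r'\\ s&C&A'\\ r&A&V\end{bmatrix}.
$$

Call $\Sigma$ *regular* if it is positive definite and $A$ has rank $m$. The reliability of regressor $j$ is $\kappa_j=\operatorname{Var}(\xi_j^*)/C_{jj}$. Let $D(\kappa)$ be diagonal with entries $(1-\kappa_j)C_{jj}$, and obtain $\Sigma(\kappa)$ from $\Sigma$ by replacing $C$ with $C(\kappa)=C-D(\kappa)$. Finally, let $Q$ be the covariance matrix of the residual from projecting $\xi$ on $(\varepsilon,\zeta)$.

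**Lemma 1.** *Let $\Sigma$ be regular. A pair $(\beta,\kappa)\in\mathbb R^k\times(0,1]^k$ is compatible with the data and Assumption 1 if and only if $\Sigma(\kappa)\succ0$, or equivalently $D(\kappa)\prec Q$. In that case*

$$
c\equiv\operatorname{Cov}(\xi^*,u)=s-C(\kappa)\beta,\qquad d\equiv\operatorname{Cov}(\zeta,u)=r-A\beta, \tag{2}
$$

*and $\sigma_u^2=\sigma_\varepsilon^2-2\beta's+\beta'C(\kappa)\beta$.*

This is a direct extension of DGJ's sharpness argument. When $k=m=1$, the condition $D(\kappa)\prec Q$ is their bound $\kappa>L$.

### 2.2 Joint Restrictions

Until Section 4 we take $m=k$ and consider the beliefs

$$
\kappa_j\in[a,b],\qquad \operatorname{Cor}(u,\xi_j^*)\in\mathcal E,\qquad \operatorname{Cor}(u,\zeta_j)\in\mathcal I,\qquad j=1,\dots,k, \tag{3}
$$

where $0<a\le b\le1$. These are *sign beliefs* if each of $\mathcal E$ and $\mathcal I$ is one of $\{0\}$, $[0,1]$, $[-1,0]$ and $[-1,1]$. Sign beliefs are *three-way* if

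$$
a<b,\qquad \mathcal E\ne[-1,1],\qquad \mathcal I\in\{[0,1],[-1,0]\}.
$$

To *cap* a belief is to replace $[0,1]$ by $[0,\bar\rho]$, or $[-1,0]$ by $[-\bar\rho,0]$, for some $\bar\rho\in(0,1]$. DGJ typically use $\bar\rho=0.9$ for endogeneity.

Let $\Theta(\Sigma)$ be the set of pairs $(\beta,\kappa)$ allowed by Lemma 1 and the beliefs. The beliefs are *coherent* if $\Theta(\Sigma)\ne\varnothing$. The projection of $\Theta(\Sigma)$ onto $(\beta_1,\dots,\beta_n)$ is the sharp identified set for these effects, denoted $\mathscr B_n(\Sigma)$.

Call a subset of $\mathbb R^n$ *piecewise open* if it is a finite union of sets of the form

$$
\{v:\ \ell_1(v)=\dots=\ell_p(v)=0,\ \ f_1(v)>0,\dots,f_q(v)>0\}, \tag{4}
$$

where the $\ell_i$ are affine functions and the $f_i$ are real polynomials.

**Theorem 1.** *Fix three-way sign beliefs and a set $\mathcal A\subseteq\mathbb R^n$. Consider whether $\mathscr B_n(\Sigma)=\mathcal A$ for some $k=m\ge n$ and some regular $\Sigma$.*

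1. *If $\mathcal E$ is $[0,1]$ or $[-1,0]$, this holds if and only if $\mathcal A$ is piecewise open.*
2. *If $\mathcal E=\{0\}$, it holds if and only if $\mathcal A$ is piecewise open and bounded.*

*Every bounded piecewise open set also arises under any capped version of these beliefs.*

Thus any finite union of polyhedra can be an identified set under one-sided selection, as can any open semialgebraic set. An open disk can be an identified set, but a closed disk cannot.

The intuition is as follows. By (2), a belief about an instrument is a linear inequality in $\beta$. When $\beta_j>0$, a belief in positive selection bounds $\kappa_j$ from above by a ratio of affine functions of $\beta$. The data, through $D(\kappa)\prec Q$, can bound a product of two shifted reliabilities from below. Together these restrictions compare one product of affine functions with another, and such comparisons suffice to express any strict polynomial inequality.

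**Corollary 1.** *Fix three-way sign beliefs with rational endpoints, capped or not.*

1. *For each $n$ there is a rational regular $\Sigma$ with $k=O(n)$ for which $\mathscr B_1(\Sigma)$ consists of $2^n$ disjoint closed intervals.*
2. *There is a rational regular $\Sigma$ for which the sharp upper bound on $\beta_1$ is finite and cannot be expressed by radicals.*

The second part rules out a general analogue of the formulas in DGJ's Appendix B, regardless of computational cost.

### 2.3 An Example

With one treatment, sign beliefs always give an interval for $\beta$. Two treatments are enough to break this. Let $[a,b]=[0.6,1]$, $\mathcal E=\mathcal I=[0,1]$, and

$$
\Sigma=\begin{bmatrix}
100&0&5&-0.1&0.4\\
0&1&0.2&-0.4&0.2\\
5&0.2&1&-0.1&0\\
-0.1&-0.4&-0.1&1&0\\
0.4&0.2&0&0&1
\end{bmatrix}.
$$

Here $\Sigma(0.6,0.6)\succ0$, so the data exclude no reliabilities in $[0.6,1]^2$. The instrument beliefs say that $\beta_2\ge1-4\beta_1$ and $\beta_1\le2$. Both $c_1$ and $c_2$ decrease in $\beta_2$, so to find $\mathscr B_1$ we may set $\beta_2=1-4\beta_1$.

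Then $c_1=(0.8-\kappa_1)\beta_1-0.2$, which can be non-negative exactly when $|\beta_1|\ge1$. For $\beta_1\in[1,2]$ we have $c_2>0$. For $\beta_1\le-1$ the largest value of $c_2$ is $4.4+2.2\beta_1$. Hence

$$
\mathscr B_1=[-2,-1]\cup[1,2].
$$

These beliefs imply that the first effect is at least one in magnitude, while leaving its sign undetermined.

## 3 Checking Coherence

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP. The problem remains $\exists\mathbb R$-complete when the system consists only of strict inequalities, with each monomial written out as a product of variables (Matoušek, 2014; Schaefer and Štefankovič, 2017).

**Theorem 2.** *Fix sign beliefs (3) with rational $a$ and $b$. Given a rational regular $\Sigma$ with $m=k$, deciding coherence is $\exists\mathbb R$-complete if the beliefs are three-way, and can be done in polynomial time otherwise.*

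*For three-way beliefs, $\exists\mathbb R$-completeness persists under rational caps. Moreover, deciding whether $\mathscr B_1(\Sigma)$ contains a negative number is $\exists\mathbb R$-hard even when the beliefs are known to be coherent.*

The width of $[a,b]$ plays no role. If every reliability is known to equal $0.99$, checking sign beliefs requires one test of positive definiteness and one linear program. If each is known only to lie in $[0.99,1]$, the check can encode any polynomial system.

## 4 The Case of a Single Treatment

The constructions above use many instruments and exact relations among covariances. We now show that NP-hardness needs neither. Let $m=1$, call $T_1^*$ the treatment, and regard $T_2^*,\dots,T_k^*$ as exogenous but mis-measured controls. The beliefs are

$$
\kappa\in[a,b]^k,\qquad \operatorname{Cor}(u,\xi_1^*)\in[0,\bar\rho],\qquad \operatorname{Cor}(u,\xi_j^*)=0\ \ (j\ge2),\qquad \operatorname{Cor}(u,\zeta)=0, \tag{5}
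$$

with fixed rational $0<a<b\le1$ and $\bar\rho\in(0,1]$. Coherence now asks whether positive selection is compatible with a valid instrument, as in DGJ's Colonial Origins application.

### 4.1 Bounds for the Causal Effect

Suppose that $\Sigma(b,a,\dots,a)\succ0$. Let $\Psi(\kappa)$ be the $3\times3$ covariance matrix of $(\varepsilon,\xi_1,\zeta)$ net of the true controls. It is the Schur complement of the control block in $\Sigma(1,\kappa_2,\dots,\kappa_k)$. Write $\Psi^a$ and $\Psi^b$ for its values when all control reliabilities equal $a$ and $b$, and set $\Delta=\Psi^b-\Psi^a$. With $e=(0,0,1)'$ and $v=(1,-\beta_1,0)'$, define

$$
\mathscr O(\Sigma)=\Big\{\beta_1:\ \big[e'(\Psi^a+\Psi^b)v\big]^2\le(e'\Delta e)(v'\Delta v)\Big\}.
$$

**Proposition 1.** *If $\Sigma$ is regular and $\Sigma(b,a,\dots,a)\succ0$, then $\mathscr B_1(\Sigma)\subseteq\mathscr O(\Sigma)$ under (5).*

This bound uses only the fact that the controls' error covariance matrix lies between two known matrices. It discards the information that this matrix is diagonal. The next result shows that the discarded information can be decisive, and that it is hard to use.

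Recall that it is NP-complete to decide whether a directed graph has a Hamiltonian path between two designated vertices (Garey and Johnson, 1979).

**Theorem 3.** *Fix the beliefs (5) and a rational $\eta\in(0,1/8]$. There are a constant $\delta_0>0$ and a polynomial-time map from instances $G$ of the Hamiltonian path problem to pairs of rational regular matrices $\Sigma^{(1)},\Sigma^{(2)}$, each with $m=1$ and the same $k$, with the following properties.*

1. *Both matrices satisfy the conditions of Proposition 1, and $\mathscr O(\Sigma^{(1)})$ is an interval contained in $[-1/4,3/4]$.*
2. *Let $\Sigma$ be symmetric with $\|\Sigma-\Sigma^{(1)}\|\le\delta_0k^{-2}$ in operator norm. If $G$ has a Hamiltonian path, then*
$$\mathscr B_1(\Sigma)\supseteq[-1/4+\eta,\ 3/4-\eta].$$
*Otherwise,*
$$\varnothing\ne\mathscr B_1(\Sigma)\subseteq[1/4-\eta,\ 1/4+\eta].$$
3. *Let $\Sigma$ be symmetric with $\|\Sigma-\Sigma^{(2)}\|\le\delta_0k^{-2}$. The beliefs are coherent at $\Sigma$ if and only if $G$ has a Hamiltonian path.*

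The instrument in these examples is strong: $\operatorname{Cor}(\xi_1,\zeta)=\sqrt b/2$ for every $k$. The construction does allow the true controls to be nearly collinear when their reliabilities equal $a$.

**Corollary 2.** *Fix (5) and a rational $\lambda\in(0,1)$. Unless P = NP, no polynomial-time algorithm has both of the following properties on rational matrices satisfying the conditions of Proposition 1.*

1. *It always returns an interval containing $\mathscr B_1$.*
2. *This interval has length at most $(1-\lambda)|\mathscr O|$ whenever $\mathscr O$ is a bounded interval and $\mathscr B_1$ is non-empty with diameter at most $\lambda|\mathscr O|$.*

For example, no efficient valid method can promise to remove one percent of $\mathscr O$ whenever ninety-nine percent could be removed.

### 4.2 Inference

DGJ draw the reduced form covariance matrix from an inverse-Wishart posterior whose degrees of freedom $\nu$ are essentially the sample size. They report $\mathbb P(\varnothing)$, the posterior probability that the beliefs are incoherent. Averaging over the posterior does not remove the difficulty.

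**Corollary 3.** *Fix (5). There is a constant $K$ such that the following holds for every integer $\nu\ge Kk^7$. Under the inverse-Wishart distribution with mean $\Sigma^{(2)}$ and $\nu$ degrees of freedom, $\mathbb P(\varnothing)\le2e^{-k}$ if $G$ has a Hamiltonian path, and $\mathbb P(\varnothing)\ge1-2e^{-k}$ otherwise. In particular, approximating $\mathbb P(\varnothing)$ to within $0.4$ is NP-hard.*

## 5 Conclusion and Extensions

The tractability of DGJ's procedure depends on there being few mis-measured regressors. With many, common sign beliefs can generate any piecewise open identified set, and checking their coherence can be as hard as solving polynomial inequalities. Even with one treatment, no efficient method is guaranteed to improve on a closed-form bound by a fixed fraction, unless P = NP.

These results concern the worst case as $k$ grows, and they do not say that a typical application is hard. We leave open whether the single-instrument problem is $\exists\mathbb R$-hard, and whether the sample size in Corollary 3 can be reduced to order $k$. Another extension would characterize the identified sets under general interval beliefs on the correlations, which Theorem 1 does not do.

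## Appendix: Proofs

**Proof of Lemma 1.** Under Assumption 1, $\xi=\xi^*+w$ and $u=\varepsilon-\beta'\xi^*$. The vector $(\varepsilon,\xi^*,\zeta)$ has covariance matrix $\Sigma(\kappa)$ and is a non-singular transformation of $(u,\xi^*,\zeta)$. This gives necessity and the formulas. Taking a Schur complement shows that $\Sigma(\kappa)\succ0$ if and only if $D=D(\kappa)\prec Q$.

Conversely, let $0\preceq D\prec Q$, so that $D-DQ^{-1}D\succeq0$. Let $\chi$ be the residual of $\xi$ on $(\varepsilon,\zeta)$, let $W$ be an independent standard normal vector, and set

$$
w=DQ^{-1}\chi+(D-DQ^{-1}D)^{1/2}W.
$$

Then $\operatorname{Var}(w)=\operatorname{Cov}(w,\xi)=D$, and $w$ is uncorrelated with $(\varepsilon,\zeta,\mathbf x)$. Put $T^*=T-w$, and define $\gamma$ and $u$ by projecting $y-\beta'T^*$ on $\mathbf x$. Assumption 1 holds. ∎

The proof of Theorem 1 uses three further lemmas. The first shows that $Q$ can be chosen separately from the coefficients in (2).

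**Lemma A.1.** *Let $C\succ Q\succ0$ and let $A$ be non-singular, all $k\times k$. Let $s,r\in\mathbb R^k$. For all small $\tau>0$ there is a regular $\Sigma$ with these values of $(C,Q,A,s,r)$, and with $\sigma_\varepsilon^2\ge1/(4\tau)$ and $V\succeq AC^{-1}A'$. For rational inputs it is rational and computable in polynomial time.*

**Proof.** Define

$$
\bar\beta=A^{-1}r,\qquad h=s-(C-Q)\bar\beta,\qquad P=C-Q-\tau hh',\qquad \lambda=1+\tau h'\bar\beta.
$$

Take $\tau$ so small that $\tau h'(C-Q)^{-1}h<1$ and $\tau|h'\bar\beta|\le1/2$. Then $P\succ0$ and $\lambda\ge1/2$. Let $G,\chi,N$ be independent centered normals with variances $P,Q,\tau$, and set

$$
\zeta=AP^{-1}G,\qquad \xi=G+hN+\chi,\qquad \varepsilon=\bar\beta'G+(\lambda/\tau)N.
$$

This transformation is non-singular. It gives $\operatorname{Var}(\xi)=C$, $\operatorname{Cov}(\zeta,\xi)=A$, $\operatorname{Cov}(\zeta,\varepsilon)=r$ and $\operatorname{Cov}(\xi,\varepsilon)=P\bar\beta+\lambda h=s$. Since $(\varepsilon,\zeta)$ and $(G,N)$ have the same span, the residual of $\xi$ is $\chi$. Finally, $\sigma_\varepsilon^2\ge\lambda^2/\tau$ and $V=AP^{-1}A'\succeq AC^{-1}A'$. ∎

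A *program* is a set $U\subseteq\mathbb R^N$ described by finitely many constraints of three kinds:

- (P1) weak affine inequalities, which include bounds $|v_i|\le M_i$ on every coordinate;
- (P2) *switches* $v_i\in\{-1,1\}$, for which we take $M_i=1$;
- (P3) *product inequalities* $X(v)Y(v)>Z(v)$, with $X,Y,Z$ affine.

We call $\prod_i[-M_i,M_i]$ its box.

**Lemma A.2.** *Every bounded piecewise open set $\mathcal A\subseteq\mathbb R^n$ is the projection of a program onto its first $n$ coordinates. Given rational descriptions (4), with monomials written out, and a rational bound on $\mathcal A$, the program is computable in polynomial time.*

**Proof.** Let $\mathcal A\subseteq[-M,M]^n$ with $M\ge1$, and impose these bounds. Let $M'>0$ bound the absolute values of all defining functions on this cube. Give piece $h$ a switch $t_h$, and require $\sum_h(1+t_h)=2$, so that exactly one switch equals $1$. For each equation $\ell=0$ and inequality $f>0$ of piece $h$, impose

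$$
|\ell(v)|\le M'(1-t_h),\qquad f(v)+M'(1-t_h)>0.
$$

These constraints describe piece $h$ when $t_h=1$ and are vacuous when $t_h=-1$.

It remains to remove the monomials. For each occurrence of a monomial $v_{i_1}\cdots v_{i_p}$, put $L_0=R_0=1$ and introduce variables $L_l,R_l$, for $l=1,\dots,p$, subject to

$$
L_l<\min\{L_{l-1}v_{i_l},R_{l-1}v_{i_l}\},\qquad R_l>\max\{L_{l-1}v_{i_l},R_{l-1}v_{i_l}\}.
$$

These are four product inequalities. By induction they force $v_{i_1}\cdots v_{i_l}\in[L_l,R_l]$. Conversely, they can be satisfied with $L_l$ and $R_l$ arbitrarily close to this partial product, so we may bound both by $M^p+1$ in absolute value.

In $f$, replace the monomial by $L_p$ if its coefficient is positive and by $R_p$ otherwise. The resulting strict affine inequality can be satisfied if and only if the original inequality holds. It has the form (P3) with $X=Y=0$. ∎

**Lemma A.3.** *Fix $0<a<b\le1$. Let $U\subseteq\mathbb R^N$ be a program with a coordinate $v_*$ that satisfies $0<v_*\le1$ on $U$.*

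1. *For $\mathcal E=\mathcal I=[0,1]$, there is a regular $\Sigma$ with $m=k$ and $\mathscr B_N(\Sigma)=\{v/v_*:v\in U\}$.*
2. *If $v_*=1$ on $U$, the same holds for $\mathcal E=[0,\rho_1]$ and $\mathcal I=[0,\rho_2]$, for any $\rho_1\in[0,1]$ and $\rho_2\in(0,1]$.*

*Here $k$ is at most a constant times the number of variables and constraints of $U$. For rational inputs, $\Sigma$ is rational and computable in polynomial time.*

**Proof.** Put $\bar\kappa=(a+b)/2$, $\sigma=a/8$ and $\delta=(b-a)/(2\sigma)$. Write

$$
\theta_j=1+(\kappa_j-\bar\kappa)/\sigma,
$$

so that $\kappa_j\in[a,b]$ means $|\theta_j-1|\le\delta$.

*Step 1: cells.* A cell $j$ consists of two affine functions $(p_j,q_j)$ of $v$ and a constant $B_j$. Let $B\ge1$ be a large number, chosen below.

- Each variable $v_i$ gets a cell with $B_j=0$ and $p_j=v_i$. We set $q_j=v_i-\delta$ if $v_i$ is a switch, and $q_j=v_i$ otherwise.
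- Each inequality $XY>Z$ gets two *linked* cells $j,l$, with $B_j=B_l=B$ and
$$(p_j,q_j)=(B,\ B+X),\qquad (p_l,q_l)=(B+X+Y+Z/B,\ B+Y).$$

For linked cells,

$$
q_jq_l-p_jp_l=XY-Z. \tag{6}
$$

Each cell has two treatments, labelled $j$ and $j'$. One further treatment is labelled $0$. Call these the *core* treatments, and list first the $N$ unprimed treatments of the variable cells. Define an affine map $\beta^\circ(v)$ by

$$
\beta_j^\circ=p_j,\qquad \beta_{j'}^\circ=B+\frac{\bar\kappa}{\sigma}(B_j-p_j)+p_j-q_j,\qquad \beta_0^\circ=-\frac1\mu,
$$

and a vector $g$ by $g_j=\bar\kappa B_j+\sigma B$, $g_{j'}=\sigma B_j+\bar\kappa B$ and $g_0=0$.

On the box, $p_j-B_j$ and $q_j-B_j$ are bounded uniformly in $B\ge1$. We can therefore choose $B$ so that, throughout the box, $p_j>0$ and $|q_j/p_j-1|\le\delta$ for every linked cell, while for every cell

$$
\beta_{j'}^\circ>0,\qquad \kappa_{j'}^\circ\equiv\frac{\bar\kappa B+\sigma(B_j-p_j)}{\beta_{j'}^\circ}\in[a,b].
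$$

Next choose $\mu>0$ so that $\mu\|g\|<a/4$ and $\kappa_0^\circ\equiv\bar\kappa+\mu^2g'\beta^\circ\in[a,b]$ on the box. This is possible because $g'\beta^\circ$ does not involve $\mu$.

*Step 2: instruments.* Consider

$$
\mathcal P=\{t\beta^\circ(v):\ v\text{ satisfies (P1)},\ t\ge1,\ tv_*=1\}.
$$

On this set $t=-\mu\beta_0$ and $tv_i=\beta_i$ for $i\le N$, and every other coordinate is a linear function of these. Hence $\mathcal P$ is a polyhedron $\{\beta^{\rm core}:F\beta^{\rm core}\ge f\}$. Its rows are those linear relations, the inequalities (P1) multiplied by $t$, and the conditions $t\ge1$ and $tv_*=1$, with each equation written as two inequalities.

The matrix $F$ has full column rank. Indeed, a vector in its kernel has $t=0$, then $tv=0$ by the box rows, and hence vanishes. Order the rows so that the top square block $F_1$ is non-singular. Add one *slack* treatment for each row of the remaining block $F_2$, and set

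$$
A=-\begin{bmatrix}F_1&0\\F_2&I\end{bmatrix},\qquad r=-f.
$$

Then $A$ is non-singular, and

$$
d=F\beta^{\rm core}-f+\begin{bmatrix}0\\ \beta^{\rm slack}\end{bmatrix}. \tag{7}
$$

*Step 3: covariances.* Let $C$ be symmetric with unit diagonal, with $C_{jj'}=\sigma$ in each cell, and with $C_{0i}=\mu g_i$ for each cell treatment $i$. Let $s_0=-\bar\kappa/\mu$. For linked cells $j,l$, let $Q_{jj}=Q_{ll}=1-\bar\kappa+\sigma$ and $Q_{jl}=Q_{lj}=\sigma$. Every other diagonal entry of $Q$ is $1-a/2$. All remaining entries of $C$, $s$ and $Q$ are zero.

We have $Q\succ0$ because $\bar\kappa<1$. The diagonal entries of $C-Q$ are at least $a/2$, and its off-diagonal part has norm at most $2\sigma+\mu\|g\|<a/2$. Thus $C\succ Q$, and Lemma A.1 supplies $\Sigma$.

For $\kappa\in[a,b]^k$, the matrix $Q-D(\kappa)$ is block diagonal. Its scalar blocks $\kappa_i-a/2$ are positive, and its other blocks are $\sigma\left[\begin{smallmatrix}\theta_j&1\\1&\theta_l\end{smallmatrix}\right]$. Hence

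$$
\Sigma(\kappa)\succ0\iff \theta_j,\theta_l>0\ \text{ and }\ \theta_j\theta_l>1\ \text{ for all linked }j,l. \tag{8}
$$

At $\beta^{\rm core}=t\beta^\circ(v)$ with $v$ in the box, substitution in (2) gives

$$
c_j=t\sigma(q_j-\theta_jp_j),\qquad
c_{j'}=t\beta_{j'}^\circ(\kappa_{j'}^\circ-\kappa_{j'}),\qquad
c_0=\frac{(t-1)\bar\kappa+t(\kappa_0-\kappa_0^\circ)}{\mu}. \tag{9}
$$

For a slack treatment, $c_i=-\kappa_i\beta_i$.

*Step 4: every admissible $\beta$ comes from $U$.* Suppose that $\kappa\in[a,b]^k$, $\Sigma(\kappa)\succ0$, $c\ge0$ and $d\ge0$. Then $\beta^{\rm slack}\le0$, so (7) gives $\beta^{\rm core}\in\mathcal P$. Write it as $t\beta^\circ(v)$, where $v$ satisfies (P1), $t\ge1$ and $tv_*=1$. By (9), $q_j\ge\theta_jp_j$ in every cell.

For a switch this reads $(1-\theta_j)v_i\ge\delta$. Since $|1-\theta_j|\le\delta$ and $|v_i|\le1$, it forces $v_i=\pm1$. For linked cells, (8) and $p_j,p_l>0$ give

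$$
q_jq_l\ge\theta_j\theta_lp_jp_l>p_jp_l,
$$

which is $XY>Z$ by (6). Therefore $v\in U$, and the first $N$ effects equal $v/v_*$.

*Step 5: every point of $U$ gives an admissible $\beta$.* Given $v\in U$, take $t=1/v_*$, $\beta^{\rm core}=t\beta^\circ(v)$ and $\beta^{\rm slack}=0$. Set $\theta_j=1-\delta v_i$ in a switch cell, $\theta_j=1$ in any other variable cell, and $\theta_j=q_j/p_j$ in a linked cell. Set $\kappa_{j'}=\kappa_{j'}^\circ$ and $\kappa_0=\kappa_0^\circ$, and give the slack treatments reliability $b$.

All reliabilities lie in $[a,b]$ by Step 1. Condition (8) holds by (6), and $d\ge0$ by (7). By (9), every component of $c$ vanishes except $c_0=(t-1)\bar\kappa/\mu\ge0$. This proves part 1.

For part 2, Step 4 is unchanged. In Step 5 we now have $t=1$, so $c=0$. The vectors $\beta$ and $d$ range over bounded sets that do not depend on the parameter $\tau$ of Lemma A.1. Since $\sigma_u^2\ge1/(4\tau)-2\beta's$ and $V\succeq AC^{-1}A'$, a small enough $\tau$ makes every instrument correlation at most $\rho_2$.

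The bound on $k$ follows by counting cells and rows. For rational inputs, the conditions on $B$, $1/\mu$ and $1/\tau$ only require them to exceed explicit quantities of polynomial bit length. ∎

**Proof of Theorem 1.** Changing the sign of $z$ reverses $\mathcal I$. Changing the sign of $y$ reverses $\mathcal E$, $\mathcal I$ and $\beta$. We may therefore assume that all one-sided beliefs are non-negative.

*Sufficiency.* If $\mathcal A$ is bounded, apply Lemma A.2 to $\mathcal A\times\{1\}$ and then Lemma A.3(2). This covers $\mathcal E=\{0\}$ and capped beliefs. If $\mathcal A$ is unbounded, define

$$
\widehat{\mathcal A}=\{(v,v_*)\in(-1,1)^{n+1}:\ v_*>0,\ v/v_*\in\mathcal A\}. \tag{10}
$$

Clearing powers of $v_*$ in (4) shows that this bounded set is piecewise open. Its image under $(v,v_*)\mapsto v/v_*$ is $\mathcal A$. Apply Lemmas A.2 and A.3(1).

*Necessity.* The covariance $c_j$ depends on $\kappa$ only through $\kappa_j$, and is affine in it. Partition $\mathbb R^k$ according to the signs of the following affine functions of $\beta$: the components of $d$, and each $c_j$ evaluated at $\kappa_j=a$ and at $\kappa_j=b$. Each part is open in its affine hull.

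These signs determine whether the instrument beliefs hold, and whether some $\kappa_j\in[a,b]$ satisfies the $j$th endogeneity belief. Discard the parts on which any of these fails. On a remaining part, let $\kappa_j^+(\beta)$ be the largest such $\kappa_j$. Either it equals $b$ throughout the part, or $\beta_j\ne0$ throughout and it is the unique root of $c_j=0$. In both cases it is a continuous rational function of $\beta$ on that part.

Because $\Sigma(\kappa)$ increases in $\kappa$, a vector $\beta$ in this part belongs to $\mathscr B_k$ if and only if $\Sigma(\kappa^+(\beta))\succ0$. So $\mathscr B_k$ is a finite union of semialgebraic sets, each open in an affine subspace. The same is true of its projection $\mathscr B_n$, by the Tarski–Seidenberg theorem and the openness of surjective affine maps. Every open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Applying this within each subspace shows that $\mathscr B_n$ is piecewise open.

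Finally, if $\mathcal E=\{0\}$ then $\beta=C(\kappa)^{-1}s$. This is bounded because $\Sigma(\kappa)\succ0$ implies $C(\kappa)\succ A'V^{-1}A\succ0$. ∎

**Proof of Corollary 1.** For part 1, apply Lemma A.3(2) to the program with switches $t_1,\dots,t_n$, a coordinate $v_*=1$, and the constraint $|v_1-\sum_i2^it_i|\le1$. The $2^n$ possible sums are spaced four apart. For part 2, apply Lemmas A.2 and A.3(2) to $\{v>0:v^5-v-1<0\}\times\{1\}$. The upper bound is the real root of $v^5-v-1$, whose Galois group over $\mathbb Q$ is $S_5$. ∎

**Proof of Theorem 2.** Beliefs that are not three-way fall into one of the following cases.

- If $a=b$, check that $\Sigma(a,\dots,a)\succ0$. The beliefs are then linear constraints on $\beta$.
- If $\mathcal E=[-1,1]$, the choice $\beta=A^{-1}r$ satisfies any sign belief $\mathcal I$. If $\mathcal I=[-1,1]$, the choice $\beta=C(\kappa)^{-1}s$ satisfies any sign belief $\mathcal E$. In both cases coherence is equivalent to $\Sigma(b,\dots,b)\succ0$.
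- If $\mathcal I=\{0\}$, then $\beta=A^{-1}r$. Check that $\kappa^+(\beta)$, defined in the proof of Theorem 1, exists and satisfies $\Sigma(\kappa^+(\beta))\succ0$.

Each check takes polynomial time.

Now take three-way beliefs, possibly capped. The problem is in $\exists\mathbb R$: positive definiteness is the existence of a Cholesky factor with positive diagonal, and the beliefs are polynomial conditions once standard deviations are introduced as variables.

For hardness, let $\mathcal A$ be the solution set of a system of strict polynomial inequalities. The bounded set $\widehat{\mathcal A}$ in (10) is non-empty if and only if $\mathcal A$ is. Lemmas A.2 and A.3(2) realize it as an identified set in polynomial time. For the last claim, realize instead the non-empty set $(\{-1\}\times\widehat{\mathcal A})\cup\{(1,0,\dots,0)\}$. ∎

**Proof of Proposition 1.** Solving $c_2=\dots=c_k=0$ for the control coefficients and substituting in (2) gives

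$$
d=\Psi_{13}-\beta_1\Psi_{23},\qquad c_1=\Psi_{12}-\beta_1\big[\Psi_{22}-(1-\kappa_1)C_{11}\big], \tag{11}
$$

where $\Psi=\Psi(\kappa)$. Validity therefore means $e'\Psi v=0$. Schur complements are monotone, so $\Psi^a\preceq\Psi\preceq\Psi^b$. Hence $S=\Psi^a+\Psi^b-2\Psi$ satisfies $-\Delta\preceq S\preceq\Delta$, which implies $(e'Sv)^2\le(e'\Delta e)(v'\Delta v)$. ∎

**Proof of Theorem 3.** Constants implicit in $O(\cdot)$ depend only on $a$, $b$ and $\bar\rho$.

*Step 1: construction.* Let $G$ have $n\ge2$ vertices, no loops, and distinct start and end vertices. Put $\Gamma=1+1/n$, $\Lambda=\Gamma^{n-1}<3$ and $R=n\lceil\log_2(2/\eta)\rceil$. Since $\Gamma^n\ge2$, we have $\Gamma^{-R}\le\eta/2$.

Take $R$ copies of $G$ and two extra vertices, "in" and "out". Attach an independent standard normal factor $F_i$ to each vertex. With $\mu\in(0,1)$ chosen below, form the following combinations, each regarded as an edge joining the two vertices it involves:

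- $F_{i'}-\Gamma F_i$, for each arc $i\to i'$ of each copy;
- $F_{{\rm start}(l+1)}-F_{{\rm end}(l)}/\Lambda$, between copies $l$ and $l+1$;
- the entry edge $F_{{\rm start}(1)}-\mu F_{\rm in}$;
- two exit edges $\mu F_{\rm out}-\varsigma F_{{\rm end}(R)}/\Lambda$, for $\varsigma=\pm1$.

Label them $g_j'F$ for $j=2,\dots,k$, and note that $1/9\le\|g_j\|^2\le4$. For a small rational constant $\alpha>0$, set

$$
\mu=\alpha/\lceil\sqrt k\rceil,\qquad \tau=\alpha\mu^2/k<a/2.
$$

Let control $\xi_j$ equal $g_j'F$ plus independent noise, with total variance $C_{jj}=\|g_j\|^2/(a-\tau)$. With further independent standard normals $N_1,\dots,N_4$ and $H=5/\bar\rho$, set

$$
\zeta=F_{\rm in}+N_1,\qquad
\xi_1=N_1+N_2+\sqrt{2/b-2}\,N_4,\qquad
\varepsilon=F_{\rm out}+\tfrac14N_1+hN_2+HN_3.
$$

Let $\Sigma^{(1)}$ and $\Sigma^{(2)}$ be the covariance matrices for $h=2$ and $h=-1/4$. Both are rational and computable in polynomial time.

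At reliability $\kappa_j$, the true control has the covariances of $g_j'F$ plus independent noise of variance

$$
\omega_j=(\kappa_j-a+\tau)C_{jj}\ge\tau/9.
$$

At $\kappa_1=b$, the true treatment has the covariances of $N_1+N_2$. Dropping the positive semidefinite contribution of $F$ shows that, for a constant $\alpha'>0$ independent of $G$,

$$
\Sigma^{(i)}(\kappa)\succeq\alpha'k^{-2}I\qquad\text{whenever }\kappa_1\in[b,1]\text{ and }\kappa_2,\dots,\kappa_k\in[a,b]. \tag{12}
$$

The covariance matrix of $F$ net of the true controls is $J^{-1}$, where

$$
J=I+\sum_{j=2}^kg_jg_j'/\omega_j.
$$

Let $M$ be the $2\times2$ block of $J^{-1}$ for "in" and "out", and let $\phi(\kappa)$ be its off-diagonal entry. Then $0\preceq M\preceq I$, so $|\phi|\le1/2$. The matrix $\Psi$ depends on $\kappa$ only through $M$, and

$$
\Psi_{13}=\tfrac14+\phi(\kappa),\qquad \Psi_{23}=1,\qquad \Psi_{12}=\tfrac14+h,\qquad \Psi_{22}=C_{11}=2/b. \tag{13}
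$$

*Step 2: the outer bound.* Let $M^a$ and $M^b$ correspond to $\Psi^a$ and $\Psi^b$. The second row and column of $\Delta$ vanish, so $\mathscr O$ is the interval

$$
\big|2(\tfrac14-\beta_1)+M_{12}^a+M_{12}^b\big|\le\sqrt{\Delta_{11}\Delta_{33}}.
$$

The three quantities $|M^a_{12}|$, $|M^b_{12}|$ and $\sqrt{\Delta_{11}\Delta_{33}}$ are at most half the traces of $M^a$, $I-M^b$ and $M^b-M^a$, respectively. These traces sum to $2$, so $|\beta_1-1/4|\le1/2$ on $\mathscr O$. With (12), this proves part 1.

*Step 3: without a Hamiltonian path, $|\phi(\kappa)|\le\eta/2$ for every $\kappa$.* Let $f$ minimize

$$
f'Jf=\|f\|^2+\sum_j(g_j'f)^2/\omega_j\qquad\text{subject to }f_{\rm in}=1.
$$

This vector is proportional to the "in" column of $J^{-1}$, whose diagonal entries are at most one. Hence $|\phi|\le|f_{\rm out}|$.

The free coordinates of $f$ are the weighted least squares solution of the equations $g_j'f=0$ for all $j$ and $f_i=0$ for $i\ne{\rm in}$. By a theorem going back to Jacobi, the weighted least squares solution of a system of full column rank is a convex combination of the exact solutions of its non-singular square subsystems (Ben-Tal and Teboulle, 1990). It therefore suffices to bound $|f_{\rm out}|$ for such an exact solution.

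Consider the undirected graph of edges whose equations belong to the subsystem. If the component of "out" does not contain "in", setting all coordinates in that component to zero gives another solution. By uniqueness, $f_{\rm out}=0$.

Otherwise a simple path joins "in" to "out", and it crosses each copy from start to end. A forward arc multiplies $f$ by $\Gamma$, and a backward arc divides it by $\Gamma$. With no Hamiltonian path, each crossing has at most $n-2$ forward arcs. Each crossing is followed by division by $\Lambda=\Gamma^{n-1}$, and the factors $\mu$ at entry and exit cancel. Thus $|f_{\rm out}|\le\Gamma^{-R}\le\eta/2$.

*Step 4: with a Hamiltonian path, $\phi$ comes within $\eta/2$ of both $1/2$ and $-1/2$.* Fix $\varsigma=\pm1$. Join "in" to "out" by following the Hamiltonian path in each copy and then exit edge $\varsigma$. Set $\kappa_j=a$ on this path and $\kappa_j=b$ off it. Then $\omega_j=O(\tau)$ on the path and $\omega_j\ge(b-a)/9$ off it.

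Define $f$ by $f_{\rm in}=1$ and $g_j'f=0$ along the path. Then $f_{\rm out}=\varsigma$. There are at most $k$ other coordinates, and they lie in $[\mu,3\mu]$. Off the path $g_j'f=O(\mu)$, so $f'Jf\le2+O(k\mu^2)$. Put $e_\pm=e_{\rm in}\pm\varsigma e_{\rm out}$, where $e_i$ is a coordinate vector. By the Cauchy–Schwarz inequality,

$$
e_+'J^{-1}e_+\ge\frac{(e_+'f)^2}{f'Jf}\ge2-O(\alpha^2).
$$

For a path edge $j$ from $i$ to $i'$, we have $F_{i'}/f_{i'}-F_i/f_i=t_jg_j'F$ with $|t_j|\le1/\mu$. Summing along the path gives $-e_-'F=\sum_jt_jg_j'F$. Predicting this variable by the same combination of the true controls shows that

$$
e_-'J^{-1}e_-\le\sum_jt_j^2\omega_j=O(k\tau/\mu^2)=O(\alpha).
$$

Since $4\varsigma\phi=e_+'J^{-1}e_+-e_-'J^{-1}e_-$, we obtain $\varsigma\phi\ge1/2-\eta/2$ when $\alpha$ is small enough.

*Step 5: perturbation and the selection belief.* Let $\|\Sigma-\Sigma^{(i)}\|\le\delta_0k^{-2}$. Then $\|\Sigma(\kappa)-\Sigma^{(i)}(\kappa)\|\le2\delta_0k^{-2}$. Put $\delta_1=2\delta_0/\alpha'$. For the reliabilities in (12),

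$$
(1-\delta_1)\Sigma^{(i)}(\kappa)\preceq\Sigma(\kappa)\preceq(1+\delta_1)\Sigma^{(i)}(\kappa). \tag{14}
$$

The same inequalities hold for Schur complements. The entries of $\Psi$ are $O(1)$, so each quantity in (13) changes by $O(\delta_1)$, uniformly in $\kappa$. By (11), validity of the instrument determines $\beta_1$ as a continuous function of the control reliabilities, with

$$
\beta_1=\tfrac14+\phi(\kappa)+O(\delta_1),\qquad c_1=\tfrac14+h-\frac{2\kappa_1}{b}\beta_1+O(\delta_1).
$$

Choose $\delta_0$ so that $\delta_1\le1/2$ and both remainders are smaller than $\min\{\eta/2,a/8\}$ in absolute value.

Take $\kappa_1=b$. By (14), $\Sigma(\kappa)\succ0$, $\sigma_u^2\ge H^2/2$ and $\operatorname{Var}(\xi_1^*)\ge1$. Hence $c_1\in[0,3]$ implies the selection belief in (5).

For $h=2$, we have $c_1\in[0,3]$ for every choice of control reliabilities, because $|\phi|\le1/2$. So $\mathscr B_1(\Sigma)$ is the whole range of $\beta_1$ over $[a,b]^{k-1}$. This range is an interval by continuity, and Steps 3 and 4 give part 2.

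For $h=-1/4$ and no Hamiltonian path, $\beta_1\ge1/8$. Then $c_1<0$ for every $\kappa_1\in[a,b]$, so the beliefs are incoherent. With a Hamiltonian path, the value $\beta_1=-1/8$ is attained, and $\kappa_1=b$ gives $c_1\in[1/8,3/8]$. This proves part 3. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $\eta=\lambda/8$, and compute the rational number $|\mathscr O(\Sigma^{(1)})|^2=\Delta_{11}\Delta_{33}$. If $|\mathscr O|<1-2\eta$, there is no Hamiltonian path, by Proposition 1 and part 2 of the theorem.

Otherwise run the algorithm on $\Sigma^{(1)}$. With a Hamiltonian path, its interval has length at least $1-2\eta$. Without one, $\mathscr B_1$ is non-empty with diameter at most $2\eta\le\lambda|\mathscr O|$, so the interval has length at most $1-\lambda<1-2\eta$. This decides the Hamiltonian path problem in polynomial time. ∎

**Proof of Corollary 3.** Let $p=k+2$. A posterior draw can be written as

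$$
(\nu-p-1)\,(\Sigma^{(2)})^{1/2}(W'W)^{-1}(\Sigma^{(2)})^{1/2},
$$

where $W$ is a $\nu\times p$ matrix of independent standard normals. With probability at least $1-2e^{-t^2/2}$, all singular values of $W$ lie within $\sqrt p+t$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13).

Take $t=\sqrt{2k}$. Since $\|\Sigma^{(2)}\|\le\operatorname{tr}\Sigma^{(2)}=O(k)$, the draw lies within $O(k\sqrt{k/\nu})$ of $\Sigma^{(2)}$ with probability at least $1-2e^{-k}$. For $\nu\ge Kk^7$ and $K$ large enough, this distance is at most $\delta_0k^{-2}$, and part 3 of Theorem 3 applies. The construction has $k\ge4$, so $2e^{-k}<0.1$, which gives the last claim. ∎
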